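# UNIQUENESS AND COMPUTATION OF EQUILIBRIA WITH INCREASING RETURNS: AN ELASTICITY CONDITION AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the positive solutions of the nonlinear complementarity problem on $S^n\times R^m_+$ for economies with smooth interior demands, single-output activities, increasing returns and average cost pricing. Fix any family of preferences and technologies, and consider all economies built from it. Units and endowments are free, any input may be a primary commodity, and CES consumers of primary commodities with elasticity above $1/2$, or consumers of a single commodity, may be added. Relative primary prices are unique in all such economies whose primary commodities are linked by these CES consumers if and only if a linear system of elasticity inequalities has a solution. If it has a positive solution, the equilibria form a convex set in explicit coordinates. Given bounds containing an equilibrium and a Lipschitz constant, an approximate equilibrium within the bounds is then found with $O((n+m)^2)$ function evaluations per digit. If it has no solution, finding an approximate equilibrium within such bounds is NP-hard, even at a fixed accuracy.

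## 1. Introduction

Hofkes (1988) gave a simplicial algorithm for the nonlinear complementarity problem on $S^n\times R^m_+$, where the unit simplex $S^n$ contains the prices and $R^m_+$ the activity levels. Her motive was increasing returns to scale. With linear production it is enough to triangulate the price space (Dirven and Talman (1987)), but with increasing returns she had to triangulate the activity space too. Such an algorithm does not tell whether the equilibrium it finds is the only one, and no polynomial bound on its work is provided. A model builder usually fixes functional forms and elasticities first, and calibrates the other parameters afterwards. It is therefore natural to ask for which functional forms these two difficulties never arise.

Without increasing returns several sufficient conditions are known; see Toda and Walsh (2024) for a survey. Under gross substitutability, excess demand at any price vector gives a hyperplane separating that vector from equilibrium (Arrow, Block and Hurwicz (1959)). Mas-Colell (1991) proved uniqueness for constant returns economies with at least Cobb-Douglas substitutability, and Jain and Varadarajan (2006) gave polynomial algorithms for classes of constant returns economies. CES exchange economies are solvable in polynomial time for elasticities of at least $1/2$ (Codenotti, McCune, Penumatcha and Varadarajan (2005)) and are PPAD-hard below $1/2$ (Chen, Paparas and Yannakakis (2017)).

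With increasing returns, Kamiya (1988) derived uniqueness from an index condition at the equilibria. Conditions on the primitives are available for parametric models. The closest is that of Kucheryavyy, Lyn and Rodríguez-Clare (2023), who treat a CES trade model without intermediate inputs and prove uniqueness for two countries or frictionless trade. Bifulco, Glück, Krebs and Kukharskyy (2022) treat any number of countries under constant returns.

In this paper no functional form is imposed. We attach a weight between 0 and 1 to each kind of product and require one local inequality of each agent. The inequalities are linear in the squared weights. For an arbitrary family of agents, closed in the sense of definition 2.4, we prove the following.

- Weights exist if and only if relative primary prices are unique in every linked economy of the family (theorem 4.5).
- If positive weights exist, every function evaluation gives a hyperplane separating the trial point from all equilibria, in explicit coordinates that mix prices and activity levels (theorem 3.3). If given bounds contain an equilibrium, an $\epsilon$-equilibrium within them is found with a number of evaluations polynomial in $n+m$ and in the logarithms of $1/\epsilon$, the bounds, the weights and a Lipschitz constant (theorem 5.3). No triangulation is needed.
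- If no weights exist, the same problem is NP-hard for a fixed $\epsilon$ (theorem 4.6).

Intermediate inputs, taxes, non-homothetic preferences and variable returns to scale are allowed. Each product has one producer, who breaks even, and only equilibria with positive prices and activity levels are considered. We do not prove existence, and the hardness result concerns equilibria within given bounds. If weights exist but one of them must be zero, we obtain uniqueness of primary prices and no algorithm.

Section 2 describes the economies and states the condition. Section 3 introduces the coordinates and proves the separation and uniqueness theorems. The converse is proved in section 4, and the algorithm is given in section 5.

## 2. The problem

There are $n+1\ge 2$ commodities, divided into a nonempty set $I$ of primary commodities and a set $J$ of $m$ products. Product $j$ is made by one activity, also called $j$. There are finitely many consumers, and consumer $a$ owns a nonzero bundle $\omega^a\ge0$ of primary commodities. Let $\omega=\sum_a\omega^a$. Consumers and activities are called agents.

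**Definition 2.1**

A *type* with $r$ inputs is a pair $(s,f)$ of $C^1$ functions on $R^r_{++}$ with $s_k>0$, $\sum_{k=1}^r s_k=1$ and $f>0$. For all positive input prices $\pi$ and every budget $b>0$, the system

$$\pi_kq_k=b\,s_k(q),\qquad k=1,\dots,r,\tag{2.1}$$

is required to have a unique solution $q$, which is locally Lipschitz in $(\pi,b)$. For a consumer $f\equiv1$.

Thus $s(q)$ gives the budget shares at which the bundle $q$ is bought, and $f(q)$ is the output. An agent who maximizes a smooth quasi-concave utility or production function $u$, with regular interior demand, has $s_k=q_k\partial_ku/\sum_iq_i\partial_iu$. Returns to scale are not restricted.

In an economy every agent has a type, every input is assigned a commodity, and every commodity is assigned to some input. Let $p$ and $y$ be positive. Consumer $a$ has budget $b_a=p\cdot\omega^a$. Activity $j$ plans to sell $y_j$ and spends the planned revenue $b_j=p_jy_j$. All agents buy according to (2.1). Let $D_i$ be the total purchase of commodity $i$ and $Q_j$ the resulting output of activity $j$. Excess demands and profits per unit of activity are

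$$z_i=D_i-\omega_i\quad(i\in I),\qquad z_j=D_j-Q_j,\qquad x_j=p_j(Q_j/y_j-1)\quad(j\in J).$$

Adding the budgets gives Walras' law, $p\cdot z+y\cdot x=0$. Hence a positive $(p,y)$ solves the complementarity problem $v(p,y)=(z,x)\le0$ exactly when $v(p,y)=0$. We call such a point an *equilibrium*. At an equilibrium all markets clear and prices equal average costs. A point with $\|v\|_\infty\le\epsilon$ is an *$\epsilon$-equilibrium*. Since equilibrium prices can always be rescaled into $S^n$, we do not normalize them.

For a positive function $g(q)$ and a direction $h\in R^r$ we write

$$\hat g=\sum_k h_k\,\frac{\partial\ln g}{\partial\ln q_k}.$$

**Definition 2.2**

A type satisfies the *elasticity condition* with input weights $\theta_1,\dots,\theta_r$ and output weight $\bar\theta$ if, for all $q$ and $h$,

$$\sum_k s_k\hat s_k^{\,2}+\bar\theta^2\hat f^{\,2}\le\sum_k\theta_k^2s_kh_k^2.\tag{2.2}$$

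It is *strict* if the inequality is strict for all $q$ and all $h\ne0$. *Weights for an economy* are numbers $\theta_i\in[0,1]$, equal to 1 for primary commodities, such that every agent satisfies (2.2) with the weights of the commodities it buys and makes.

For a consumer $\hat f=0$, so the output weight plays no role.

**Example 2.3**

Let $\bar h$ and $\operatorname{var}(h)$ be the mean and variance of $h$ with respect to $s$. In (i) and (ii), $\phi$ is increasing and $\nu$ is the supremum of the scale elasticity $\sum_k\partial\ln f/\partial\ln q_k$. For a consumer with the same shares, put $\nu=0$.

(i) Let $f=\phi(\sum_ku_k(q_k))$ with $u_k'>0>u_k''$ and $u_k'(0)=\infty$. Put $\rho_k=1+q_ku_k''/u_k'$. The left side of (2.2) is at most $\operatorname{var}(\rho_kh_k)+\bar\theta^2\nu^2\bar h^2$. So it suffices that $\rho_k^2+\bar\theta^2\nu^2\le\theta_k^2$ everywhere.

(ii) Let $f=\phi(u)$, where $u$ is a CES function of at least two inputs with elasticity $\sigma$, and put $\rho=1-1/\sigma$. Then $\sum_ks_k\hat s_k^2=\rho^2\operatorname{var}(h)$. If all inputs have weight $\theta$, condition (2.2) holds if and only if $|\rho|\le\theta$ and $\bar\theta\nu\le\theta$.

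(iii) Let such CES consumers buy products that are each made from one primary commodity, with maximal scale elasticity $\nu\ge1$. Weights exist if and only if $|\rho|\nu\le1$. For $\rho>0$ this is the threshold that appears in Kucheryavyy, Lyn and Rodríguez-Clare (2023).

(iv) A tax at rate $\tau\in(0,1)$ on the revenue of an activity is an extra primary input with constant share $\tau$. It does not enter $f$ and is owned by the recipients of the tax. Its effect on (2.2) is to replace $\bar\theta^2$ by $\bar\theta^2/(1-\tau)$.

We now describe the economies that share given functional forms. A *change of units* replaces $(s(q),f(q))$ by $(s(q'),\lambda_0f(q'))$, where $q_k'=\lambda_kq_k$ and all $\lambda_k>0$. It does not affect (2.2). A *standard consumer* either spends everything on one commodity, or has a CES utility function over primary commodities with finite elasticity $\sigma>1/2$. By example 2.3(ii), a standard consumer satisfies (2.2) for any weights. He is strict if he buys only primary commodities.

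**Definition 2.4**

A *family* is a set of consumer types and activity types in which every input and every output carries a label, called its *kind*. An economy *belongs to the family* if:

(i) every agent is a standard consumer or has, up to a change of units, a type in the family;

(ii) every input of kind $\kappa$ is assigned a product of kind $\kappa$ or a primary commodity.

*Weights for the family* are numbers $\theta_\kappa\in[0,1]$ with which all its types satisfy (2.2).

Weights for a family give weights for each of its economies, since raising an input weight to 1 preserves (2.2). Join two primary commodities if some standard consumer buys both. We call an economy *linked* if the resulting graph on $I$ is connected.

Taking $h$ to be a unit vector in (2.2) shows that $\theta_k=0$ forces $s$ and $\bar\theta\ln f$ to be independent of $q_k$. A kind can therefore have weight zero only if no shares depend on it, as in the Cobb-Douglas case.

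As in Hofkes (1988), the computation will be confined to a compact set.

**Definition 2.5**

A *cell* is a set of positive $(p,y)$ given by

$$p_i^{min}\le p_i\le p_i^{max}\quad(i\in I),\qquad p_j\le R_j,\quad y_j\le R_j,\quad p_jy_j\ge1/R_j\quad(j\in J),$$

with $0<p_i^{min}<p_i^{max}$ and $R_j\ge2$. It has *size* $R\ge 2$ if all $R_j$, $p_i^{max}$, $1/p_i^{min}$ and $1/(p_i^{max}-p_i^{min})$ are at most $R$.

The computational problem is to find an $\epsilon$-equilibrium in a cell that is known to contain an equilibrium.

## 3. A transformation of $S^n\times R^m_+$

We first turn the local condition (2.2) into an inequality between any two bundles. The statement was suggested by the acausality of complete spacelike surfaces in pseudo-hyperbolic space (see Collier, Tholozan and Toulisse (2019)). The proof below is direct.

**Lemma 3.1**

If a type satisfies (2.2), then for all bundles $q$ and $q^*$

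$$\sum_k\sqrt{s_k(q)s_k(q^*)}\,\cosh\Big(\frac{\theta_k}2\ln\frac{q_k}{q_k^*}\Big)\ \ge\ \cosh\Big(\frac{\bar\theta}2\ln\frac{f(q)}{f(q^*)}\Big).\tag{3.1}$$

If the type is strict and $q\neq q^*$, the inequality is strict.

**Proof**

If $\theta_k=0$, neither side depends on $q_k$, so we may fix $q_k=q_k^*$. Put

$$\eta_k=\frac{\theta_k}2\ln\frac{q_k}{q_k^*},\qquad\zeta=\frac{\bar\theta}2\ln\frac{f(q)}{f(q^*)},\qquad u_k=\sqrt{s_k(q)},\qquad u_k^*=\sqrt{s_k(q^*)}.$$

Then $u$ and $\zeta$ are $C^1$ functions of $\eta$, and $|u|=|u^*|=1$. Along any curve, (2.2) reads

$$|\dot u|^2+\dot\zeta^2\le\sum_ku_k^2\dot\eta_k^2.$$

Let

$$A=\sum_ku_ku_k^*\cosh\eta_k,\qquad B=\sum_k(u_k^*\sinh\eta_k)^2,\qquad G=A-\cosh\zeta.$$

We must show that $G\ge0$.

Starting from the given $\eta$, follow the differential equation $\dot\eta_k=-(u_k^*/u_k)\sinh\eta_k$. Each $|\eta_k|$ decreases at exponential rate at least $u_k^*$, so the solution exists for all $t\ge0$ and tends to 0. Then $u\to u^*$, and hence $|\eta(t)|\le e^{-t+o(t)}$. Along this curve $|\dot u|^2+\dot\zeta^2\le B$. Since $u\cdot\dot u=0$,

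$$\dot G=\sum_k\dot u_k\,(u_k^*\cosh\eta_k-Au_k)-\dot\zeta\sinh\zeta-B.$$

The first two terms are the inner product of $(\dot u,\dot\zeta)$ with a vector of squared length $1+B-A^2+\sinh^2\zeta$. An inner product is at most half the sum of the squared lengths. Therefore

$$\dot G\le\tfrac12(\cosh^2\zeta-A^2)=-cG,\qquad\text{where } c=\tfrac12(A+\cosh\zeta).$$

So $G(t)\exp\int_0^tc$ is nonincreasing.

Now $c(t)\to1$, while $G=O(|\eta|^2)$ because $u\cdot u^*=1-\frac12|u-u^*|^2$. Thus $|G(t)|\exp\int_0^tc\le e^{-t+o(t)}$. A nonincreasing function with limit 0 is nonnegative, so $G(0)\ge0$. For a strict type and $q\ne q^*$ the function is strictly decreasing at first, so $G(0)>0$. □

**Definition 3.2**

Let weights for an economy be given and let $d=n+1+m$. The point $X(p,y)\in R^d_{++}$ has one coordinate for each $i\in I$ and two for each $j\in J$:

$$X_i=\sqrt{p_i},\qquad U_j=\sqrt{p_j}\;y_j^{(1-\theta_j)/2},\qquad V_j=\sqrt{p_j}\;y_j^{(1+\theta_j)/2}.$$

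With $\alpha_j=D_j/y_j$ and $\beta_j=Q_j/y_j$, the vector $F(p,y)\in R^d$ has the corresponding coordinates

$$F_i=X_iz_i,\qquad F_j^U=V_j\big(\alpha_j^{(1+\theta_j)/2}-\beta_j^{\theta_j/2}\big),\qquad F_j^V=U_j\big(\alpha_j^{(1-\theta_j)/2}-\beta_j^{-\theta_j/2}\big).$$

One evaluation of $v$ gives $F$, since $\beta_j=1+x_j/p_j$ and $\alpha_j=\beta_j+z_j/y_j$. At an equilibrium $F=0$.

If all weights are positive, the converse holds. Indeed, $F_j^U=F_j^V=0$ gives $\alpha_j=\beta_j^{\theta_j/2}\beta_j^{-\theta_j/2}=1$, and then $\beta_j=1$. In this case $(p,y)\mapsto X$ is an invertible linear map in logarithms, and we regard $F$ as a function of $X\in R^d_{++}$.

**Theorem 3.3**

Let an economy have weights, and let $(p^*,y^*)$ be an equilibrium with image $X^*$. Then at every positive $(p,y)$

$$F\cdot X^*\ \ge\ 0\ \ge\ F\cdot X.$$

If $F\cdot X^*=0$, every strict agent buys the same bundle at $(p,y)$ as at $(p^*,y^*)$.

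**Proof**

For commodity $i$ consider the Heinz mean

$$H_i(q,q^*)=\sqrt{qq^*}\cosh\Big(\frac{\theta_i}2\ln\frac q{q^*}\Big)=\tfrac12\Big(q^{\frac{1+\theta_i}2}(q^*)^{\frac{1-\theta_i}2}+q^{\frac{1-\theta_i}2}(q^*)^{\frac{1+\theta_i}2}\Big).$$

As $0\le\theta_i\le1$, it is concave and homogeneous of degree one, and hence superadditive.

Multiply (3.1) for each agent by $\sqrt{bb^*}$, where $b$ and $b^*$ are its two budgets. By (2.1), an input $k$ that is assigned commodity $i$ contributes $\sqrt{p_ip_i^*}\,H_i(q_k,q_k^*)$ to the left side. Summing over the agents and using superadditivity, we get

$$\sum_{i\in I\cup J}\sqrt{p_ip_i^*}\,H_i(D_i,D_i^*)\ \ge\ \sum_a\sqrt{b_ab_a^*}+\sum_{j\in J}\sqrt{b_jb_j^*}\cosh\Big(\frac{\theta_j}2\ln\frac{Q_j}{y_j^*}\Big),\tag{3.2}$$

where $a$ runs over the consumers.

By the Cauchy-Schwarz inequality, $\sum_a\sqrt{b_ab_a^*}\ge\sum_{i\in I}\sqrt{p_ip_i^*}\,\omega_i$. For $i\in I$ we have $\theta_i=1$ and $D_i^*=\omega_i$, so $H_i(D_i,D_i^*)=\omega_i+z_i/2$. For $j\in J$ we have $D_j^*=y_j^*$, and

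$$2\sqrt{p_jp_j^*}\,H_j(D_j,y_j^*)=U_j^*V_j\alpha_j^{(1+\theta_j)/2}+V_j^*U_j\alpha_j^{(1-\theta_j)/2},$$

$$2\sqrt{b_jb_j^*}\cosh\Big(\frac{\theta_j}2\ln\frac{Q_j}{y_j^*}\Big)=U_j^*V_j\beta_j^{\theta_j/2}+V_j^*U_j\beta_j^{-\theta_j/2}.$$

Substitution in (3.2) gives $F\cdot X^*\ge0$. Equality requires equality in (3.1) for every agent, which proves the last statement of the theorem.

For the other inequality, note that $U_jV_j=b_j$. Adding the budgets gives $\sum_{i\in I}p_iz_i=\sum_jb_j(1-\alpha_j)$. Hence

$$F\cdot X=-\sum_{j\in J}b_j\Big[\big(\alpha_j^{(1+\theta_j)/2}-1\big)\big(\alpha_j^{(1-\theta_j)/2}-1\big)+\big(\beta_j^{\theta_j/4}-\beta_j^{-\theta_j/4}\big)^2\Big].$$

The two factors containing $\alpha_j$ never have opposite signs, so $F\cdot X\le0$. □

**Theorem 3.4**

Let an economy have weights.

(i) If it is linked, the primary prices of any two equilibria are proportional.

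(ii) If all agents are strict, all equilibria have the same purchases and the same activity levels.

(iii) If the weights are positive, the equilibria form a convex set in the coordinates $X$. In particular, an equilibrium that is isolated in $S^n\times R^m_+$ is the only one.

**Proof**

Since $F=0$ at every equilibrium, theorem 3.3 shows that a strict agent buys the same bundle in all equilibria. This gives (ii). By (2.1), the relative prices of the commodities that this agent buys are also the same. Applied to the standard consumers, this gives (i).

For (iii), every equilibrium lies in the convex set

$$\{X^*\in R^d_{++}\mid F(X)\cdot(X^*-X)\ge0\text{ for all }X\in R^d_{++}\}.$$

Conversely, let $X^*$ be in this set. Take $X=X^*+tF(X^*)$, divide by $t$ and let $t\downarrow0$. This gives $F(X^*)=0$. So the equilibria form a convex set, and its image in $S^n\times R^m_+$ is connected. □

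## 4. The converse

In this section we show that a family without weights contains an economy with several isolated equilibria. We first find a finite supply chain that violates the elasticity condition as a whole, and then complete it with standard consumers. The second step resembles Scarf's argument for the necessity of the weak axiom, reported in Kehoe (1985), where a linear technology is added. Chen, Paparas and Yannakakis (2017) obtain hardness for exchange economies by combining copies of one badly behaved market with simple traders, and theorem 4.6 uses the same idea.

**Definition 4.1**

A *tree* is either a leaf, or a type of the family, in any units, with a tree attached to each of its inputs. The tree attached to an input of kind $\kappa$ must be *of kind $\kappa$*. This means that it is a leaf, or that its root is an activity with output kind $\kappa$. All trees are finite.

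Let a tree $T$ have $N$ leaves, and feed them with quantities $l\in R^N_{++}$. This determines all inputs and outputs, from the leaves to the root. Let $g(l)$ be the output of the root; for a single leaf $g(l)=l$. Let $S_i(l)$ be the product of the shares along the path from the root to leaf $i$, so that $\sum_iS_i=1$. For $h\in R^N$ define

$$\Psi_T(l,h)=\sum_iS_i\,(h_i^2-\hat S_i^{\,2}).$$

**Lemma 4.2**

If a family has no weights, then $\Psi_T(l,h)<0$ for some $T$, $l$ and $h$.

**Proof**

Suppose that $\Psi_T\ge0$ always. Define $\theta_\kappa\ge0$ by

$$\theta_\kappa^2=\inf\{\Psi_T(l,h)\mid T\text{ is of kind }\kappa\text{ and }\hat g=1\}.$$

A single leaf shows that $\theta_\kappa\le1$. Since $\Psi_T$ is quadratic in $h$ and nonnegative, $\Psi_T\ge\theta_\kappa^2\hat g^2$ for every tree of kind $\kappa$.

Let $T$ have root $(s,f)$ and subtrees $T_1,\dots,T_r$ with path shares $S^k_i$. For a leaf $i$ of $T_k$ we have $S_i=s_kS_i^k$ and $\hat S_i=\hat s_k+\hat S_i^k$. Moreover $\sum_iS_i^k\hat S_i^k=0$. Therefore

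$$\Psi_T=\sum_ks_k\Psi_{T_k}-\sum_ks_k\hat s_k^{\,2}.\tag{4.1}$$

Now take any type of the family, a bundle $q$, a direction $h\in R^r$ and $\epsilon>0$. Let $\theta_k$ and $\bar\theta$ be the numbers just defined for the kinds of its inputs and its output. For each input choose a tree $T_k$, a point and a direction such that

$$\hat g_k=h_k,\qquad\Psi_{T_k}\le(\theta_k^2+\epsilon)h_k^2.$$

We can also arrange $g_k=q_k$, by changing the output unit of the root of $T_k$ or, for a leaf, its quantity. The combined tree has $\Psi_T\ge\bar\theta^2\hat f^2$, where the right side is zero for a consumer. By (4.1), letting $\epsilon\to0$ gives (2.2). So the $\theta_\kappa$ are weights, a contradiction. □

Fix a tree as in lemma 4.2. We turn it into part of an economy with primary commodities $0,1,\dots,N$. Leaf $i$ is assigned commodity $i$, and every activity of the tree makes its own product. One consumer owns one unit of commodity 0. If the root is a consumer type, he is the root. Otherwise he spends everything on the product of the root. Put $p_0=1$.

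The states in which all product markets clear and all activities break even correspond one-to-one to the vectors $l\in R^N_{++}$. Indeed, $l$ determines the quantities from the leaves to the root. Then (2.1) determines the budgets and prices from the root to the leaves. In particular,

$$p_i=P_i(l):=S_i(l)/l_i,\qquad i=1,\dots,N.$$

Now add standard consumers who trade only primary commodities, and let $Z(p)$ be their excess demand for commodities $1,\dots,N$. By Walras' law market 0 may be omitted. So the equilibria with $p_0=1$ correspond to the zeros of the $C^1$ function

$$\Phi(l)=l+Z(P(l)).$$

Take $l$ and $h$ from lemma 4.2, and put $l'_i=l_ie^{\epsilon h_i}$. Using $\sum_i\sqrt{S_i(l)S_i(l')}=1-\frac12\sum_i(\sqrt{S_i(l)}-\sqrt{S_i(l')})^2$, we find

$$\sum_i\sqrt{S_i(l)S_i(l')}\cosh(\epsilon h_i/2)=1+\tfrac18\epsilon^2\Psi_T(l,h)+o(\epsilon^2).$$

Fix $\epsilon>0$ so small that this is less than 1. Let $p=(1,P(l))$ and $p'=(1,P(l'))$. The net trades of the tree at these prices are $w=(-1,l)$ and $w'=(-1,l')$. On the space $W=\{(u,u')\mid p\cdot u=p'\cdot u'=0\}$ define

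$$\Lambda(u,u')=\sum_{i=0}^N\sqrt{p_ip_i'}\,(u_i+u_i').$$

Our choice of $\epsilon$ says precisely that $\Lambda(w,w')<0$. Hence $p\ne p'$, for otherwise $\Lambda$ would vanish on $W$.

A *pair consumer* is a standard CES consumer who buys two primary commodities and owns no others. His net trades at $p$ and $p'$ form a point of $W$. A *completion* is a finite group of pair consumers whose points span $W$ and add up to $-(w,w')$. With a completion, $\Phi(l)=\Phi(l')=0$. The economy is then linked, because the points span $W$.

**Lemma 4.3**

A completion exists.

**Proof**

Let $\Gamma\subset W$ be the convex cone generated by the points of all pair consumers. Put $t_i=\sqrt{p_i'/p_i}$ and choose $j$ with $t_j\ne t_0$. We use the values $a_i=p_iu_i$ and $a_i'=p_i'u_i'$ as coordinates. Then $W$ is given by $\sum a_i=\sum a_i'=0$, and $\Lambda=\sum_i(t_ia_i+a_i'/t_i)$.

Consider a pair consumer who buys $i$ and $k$ and owns only $i$. Let his elasticity be $\sigma$, and let his share of $k$ at $p$ be $\gamma$. Writing $e(i)$ for the $i$-th unit vector, his point is a positive multiple of

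$$a=e(k)-e(i),\qquad a'=\chi a,\qquad\chi=\frac{t_i^2\,t_k^{2-2\sigma}}{\gamma t_k^{2-2\sigma}+(1-\gamma)t_i^{2-2\sigma}}.$$

As $\gamma\downarrow0$ and $\sigma\downarrow1/2$, the factor $\chi$ tends to $t_it_k$, which is symmetric in $i$ and $k$. So a linear function $\lambda\cdot a+\mu\cdot a'$ that is nonnegative on $\Gamma$ satisfies

$$\lambda_k-\lambda_i+t_it_k(\mu_k-\mu_i)=0\qquad\text{for all }i,k.$$

In this system $\lambda_0$, $\mu_0$ and $\mu_j$ determine $\lambda_j$. For any other $k$, the equations for $(0,k)$ and $(j,k)$ then determine $\lambda_k$ and $\mu_k$, since $t_j\ne t_0$. So the solution space has dimension at most three. It contains the independent functions $\sum a_i$, $\sum a_i'$ and $\Lambda$. Hence on $W$ the function equals $c\Lambda$ for some $c$.

A Cobb-Douglas pair consumer with $(i,k)=(0,j)$ has $\chi=t_0^2$ and $\Lambda=(t_j-t_0)^2/t_j>0$, so $c\ge0$. By the separation theorem, the closure of $\Gamma$ contains the half-space $\Lambda\ge0$ of $W$.

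Since $\Gamma$ is convex and $\Lambda(-w,-w')>0$, the point $-(w,w')$ is interior to $\Gamma$. It is therefore a combination, with positive coefficients, of finitely many generators that span $W$. Multiplying their endowments by these coefficients gives a completion. □

**Lemma 4.4**

A family without weights contains a linked economy $E$ with the following properties. Its equilibria with $p_0=1$ are isolated. Two of them have different prices for a primary commodity, say commodity 1. One of its consumers owns only commodity 1 and spends everything on commodity 0.

**Proof**

Choose a completion that maximizes the sum of the ranks of the Jacobians $\Phi'(l)$ and $\Phi'(l')$. We claim that both are nonsingular. Suppose that $A=\Phi'(l)$ is singular; the other case is symmetric. Let $M=P'(l)$, and take nonzero $\xi$ and $\psi$ with $A\xi=0$ and $\psi^TA=0$. Then $M\xi\ne0$, because $A\xi=\xi+Z'M\xi$.

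For $i\neq k$ in $\{0,\dots,N\}$, let $u=e(i)/p_i-e(k)/p_k\in R^N$, with $e(0)$ read as 0. We can choose $i$ and $k$ such that $u\cdot\psi\ne0$ and $u\cdot M\xi\ne0$. If the supports of $\psi$ and $M\xi$ meet, take a common index together with 0. Otherwise take one index from each support. Then $u$ is not in the column space of $A$, and $u^TM$ is not in its row space. So $A-\lambda uu^TM$ has larger rank than $A$ for every $\lambda>0$.

Add a pair consumer with elasticity $2\lambda/\delta$, who owns $\delta/p_i$ of $i$ and $\delta/p_k$ of $k$ and demands exactly this bundle at $p$. The Jacobian of his excess demand at $p$ is the Slutsky matrix $-\lambda uu^T$. At $p'$ his net trade is $O(\delta)$ and his Jacobian is $O(\lambda+\delta)$. The points of the old consumers span $W$, so we regain a completion by multiplying their endowments by factors $1+O(\delta)$.

The new Jacobians are $A-\lambda uu^TM+O(\delta)$ at $l$ and $\Phi'(l')+O(\lambda+\delta)$ at $l'$. Take first $\lambda$ small and then $\delta$ small. The rank at $l$ rises and the rank at $l'$ does not fall. This contradiction proves the claim.

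By Sard's theorem, $\Phi$ has regular values $c\in R^N_{++}$ arbitrarily close to 0. For each $i=1,\dots,N$ add a consumer who owns $c_i$ of commodity $i$ and spends everything on commodity 0. The equilibria now correspond to the solutions of $\Phi=c$, and these are isolated. For small $c$, the inverse function theorem gives one solution near $l$ and one near $l'$. Since $p\ne p'$, their primary prices differ. Renumber so that they differ at commodity 1. □

**Theorem 4.5**

For any family the following are equivalent.

(i) The family has weights.

(ii) In every linked economy of the family, the primary prices of any two equilibria are proportional.

**Proof**

Theorem 3.4(i) shows that (i) implies (ii). Lemma 4.4 gives the converse. □

In the next theorem an economy is given as a list of agents and the commodities assigned to them. The types and the endowed amounts come from a fixed finite stock that depends only on the family. The bounds of the cell are rational.

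**Theorem 4.6**

Let a family have no weights. There are constants $\epsilon>0$ and $R$ such that, given an economy of the family and a cell of size $R$, it is NP-hard to distinguish between the following two cases:

(i) the cell contains an equilibrium;

(ii) the cell contains no $\epsilon$-equilibrium.

Finding an $\epsilon$-equilibrium in the cell, when (i) is known to hold, is NP-hard as well.

**Proof**

Take $E$ from lemma 4.4, and impose the bounds $1/R_0\le p_i\le R_0$ for $i=1,\dots,N$ and $R_j=R_0$ for the products. For a large integer $R_0$, the equilibria with $p_0=1$ within these bounds have at least two values of $p_1$. These equilibria are finite in number, by compactness. Let $\pi<\pi'$ be two consecutive values and put $\Delta=\pi'-\pi$.

For small $\epsilon>0$, no point within the bounds satisfies

$$1\le p_0\le1+\epsilon,\qquad\pi+\Delta/10\le p_1\le\pi'-\Delta/10$$

while all components of $v$ other than $z_0$ are at most $\epsilon$ in absolute value. Otherwise a limit point as $\epsilon\to0$ would, by Walras' law, be an equilibrium with $p_0=1$ and $\pi<p_1<\pi'$.

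We reduce from exact cover by three-element sets, which is NP-complete even when every element lies in exactly three sets (Gonzalez (1985)). Take one copy of $E$ for each set, with commodity 0 common to all copies. In each copy, split the consumer who owns $c_1$ of commodity 1 into three consumers who own $c_1/3$ each. For each element introduce a new primary commodity in amount $c_1/3$, whose owner spends everything on commodity 0. The three consumers of a set now spend their incomes on the commodities of its three elements, one each.

Within each copy, the components of $v$ other than $z_0$ are the same functions as in $E$. The commodity of an element $e$ has excess demand

$$z_e=\frac{c_1}3\Big(\frac{\Sigma_e}{p_e}-1\Big),$$

where $\Sigma_e$ is the sum of the prices $p_1$ in the three copies whose sets contain $e$.

The cell is defined as follows. Require $1\le p_0\le1+\epsilon$. Confine each $p_1$ to a positive rational interval that contains $[\pi,\pi']$ and lies within distance $\Delta/10$ of it. Confine each $p_e$ in the same way around the point $2\pi+\pi'$. Keep the other bounds. The size of this cell does not depend on the instance.

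Suppose there is an exact cover. Put the copies of the chosen sets in an equilibrium with $p_1=\pi'$, and the others in one with $p_1=\pi$. Set $p_e=2\pi+\pi'$. All components of $v$ other than $z_0$ vanish, and so does $z_0$ by Walras' law.

Conversely, take an $\epsilon$-equilibrium in the cell. Each $p_1$ is within $\Delta/10$ of $\pi$ or of $\pi'$. Choose the sets for which the latter holds. If $e$ lies in $k$ chosen sets, then

$$|\Sigma_e-3\pi-k\Delta|\le3\Delta/10.$$

If the constant $\epsilon$ is small enough, $|z_e|\le\epsilon$ gives $|\Sigma_e-3\pi-\Delta|\le\Delta/5$. Hence $k=1$, and the chosen sets form an exact cover. □

## 5. The algorithm

We now assume that positive weights for the economy are given. Let $\theta$ be the smallest weight and let $0<\epsilon\le1$.

**Convergence Assumption**

A cell of size $R$ is given which contains an equilibrium.

Let $K$ be the image of the cell in the coordinates $X$, and put $\delta=\theta\epsilon/(20R^3)$.

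**Lemma 5.1**

The set $K$ is convex, lies in $[R^{-2},R^2]^d$, and has volume at least $(\theta/(2R^2))^d$. If $X\in K$ and $|F(X)|\le\delta$, the corresponding $(p,y)$ is an $\epsilon$-equilibrium.

**Proof**

The set $K$ is a product of intervals, each of length at least $1/(2R^2)$, and of the sets of positive $(U_j,V_j)$ with

$$U_j\le R_j^{\theta_j/(1+\theta_j)}V_j^{(1-\theta_j)/(1+\theta_j)},\qquad V_j\le R_j^{\theta_j}U_j,\qquad U_jV_j\ge1/R_j.\tag{5.1}$$

Each of these three inequalities defines a convex set. The map $(p_j,y_j)\mapsto(U_j,V_j)$ has Jacobian determinant $\theta_j/2$, and the cell allows all of $[1,2]^2$. So the area of the set (5.1) is at least $\theta/2$. The bounds on the coordinates follow from $p_j\le R$, $R^{-2}\le y_j\le R$ and $p_jy_j\ge1/R$.

Now let $|F(X)|\le\delta$. For $i\in I$ we get $|z_i|\le\sqrt R\,\delta\le\epsilon$. For $j\in J$ put $r=\beta_j^{\theta_j/2}$ and $\mu=R^2\delta\le1/40$. Then

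$$|\alpha_j^{(1+\theta_j)/2}-r|\le\mu,\qquad|\alpha_j^{(1-\theta_j)/2}-1/r|\le\mu.$$

If $\alpha_j\ge1$, both $r$ and $1/r$ are at least $1-\mu$. If $\alpha_j\le1$, both are at most $1+\mu$. In either case $|\ln r|\le2\mu$ and $|r-1|\le2\mu$.

It follows that $|\ln\beta_j|\le\epsilon/(5R)$, so $|\beta_j-1|\le\epsilon/(4R)$. Also $|\alpha_j^{(1+\theta_j)/2}-1|\le3\mu$, so $|\alpha_j-1|\le7\mu\le\epsilon/(2R)$. Hence $z_j=y_j(\alpha_j-\beta_j)$ and $x_j=p_j(\beta_j-1)$ are at most $\epsilon$ in absolute value. □

Let $L\ge1$ be a known Lipschitz constant of $F$ on the points within distance $R^{-2}/2$ of $K$. Such a constant exists by definition 2.1. Put $\gamma=\delta/(2L)$.

The algorithm is the ellipsoid method in the coordinates $X$, started from the ball of radius $\sqrt dR^2$ around 0. At a center $X$ outside $K$ it cuts with a violated constraint. At a center in $K$ it stops if $|F(X)|\le\delta$. Otherwise it computes

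$$g=F(\tilde X),\qquad\tilde X=X+\gamma F(X)/|F(X)|,\tag{5.2}$$

and keeps the points $X'$ with $g\cdot(X'-X)\ge0$. The use of a displaced point to obtain a strict cut is due to Anagnostides, Farina, Sandholm and Zhang (2025), who treat variational inequalities satisfying the Minty condition. Theorem 3.3 supplies that condition here.

**Lemma 5.2**

Let $X\in K$ with $|F(X)|>\delta$, and let $X^*$ be an equilibrium. Then $g\neq0$, and $g\cdot(X'-X)\ge0$ whenever $|X'-X^*|\le\gamma/2$.

**Proof**

We have $|g-F(X)|\le L\gamma<|F(X)|/2$. So $g\ne0$, and the angle between $g$ and $F(X)$ is at most $30^\circ$. By theorem 3.3, $g\cdot(X^*-\tilde X)\ge0$. Therefore

$$g\cdot(X^*-X)\ge g\cdot(\tilde X-X)\ge\gamma|g|/2,$$

which gives the result. □

**Theorem 5.3**

Let positive weights and the constant $L$ be given. Under the convergence assumption, the algorithm finds an $\epsilon$-equilibrium in the cell after at most

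$$2d(d+1)\ln\frac{320\,d\,L\,R^9}{\theta^2\epsilon}$$

cuts, where $d=n+m+1$. Each iteration uses at most two evaluations of $v$ and $O(d^2)$ exact operations on real numbers, powers included.

**Proof**

Let $X^*\in K$ be an equilibrium and put

$$K^*=X^*+\frac{\gamma}{2\sqrt dR^2}\,(K-X^*).$$

By lemma 5.1, $K^*$ lies in $K$ and within distance $\gamma/2$ of $X^*$. Its volume is at least $(\gamma\theta/(4\sqrt dR^4))^d$. By lemma 5.2, no cut removes a point of $K^*$.

The first ellipsoid contains $K$ and has volume at most $(2\sqrt dR^2)^d$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$ (see Grötschel, Lovász and Schrijver (1988)). So the number of cuts is at most $2d(d+1)\ln(8dR^6/(\gamma\theta))$, which is the stated bound. When the algorithm stops, lemma 5.1 gives an $\epsilon$-equilibrium. □

Theorems 4.6 and 5.3 concern the same problem. Together they cover every family in which each kind affects some share function, since the weights of such a family are necessarily positive. For instance, take CES consumers and production functions $q^\nu$, $\nu\ge1$, as in example 2.3(iii). Theorem 5.3 applies if $|\rho|\nu\le1$, and the problem is NP-hard if $|\rho|\nu>1$.

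We conclude with the steps of the algorithm.

**Step 0**

Set $X=0$, and let $A$ be $dR^4$ times the $d\times d$ identity matrix. Compute $\delta$ and $\gamma$.

**Step 1**

If $X\in K$, go to step 2. Otherwise take a violated constraint, testing first the bounds $[R^{-2},R^2]$, then the intervals for the $X_i$, and then (5.1). Write it as $c(X)\ge0$ with $c$ concave, using $\sqrt{U_jV_j}\ge R_j^{-1/2}$ for the last inequality of (5.1). Let $g$ be the gradient of $c$ at $X$ and go to step 3.

**Step 2**

Recover $(p,y)$ from

$$p_i=X_i^2,\qquad y_j=(V_j/U_j)^{1/\theta_j},\qquad p_j=U_jV_j/y_j.$$

Evaluate $v(p,y)$ and $F(X)$. If $|F(X)|\le\delta$, stop with the $\epsilon$-equilibrium $(p,y)$. Otherwise compute $g$ by (5.2).

**Step 3**

Put $u=Ag/\sqrt{g^TAg}$. Replace $X$ by $X+u/(d+1)$, and replace $A$ by

$$\frac{d^2}{d^2-1}\Big(A-\frac2{d+1}uu^T\Big).$$

Go to step 1.

## References

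- Anagnostides, I., G. Farina, T. Sandholm and B.H. Zhang (2025), *A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition*, arXiv:2504.03432.
- Arrow, K.J., H.D. Block and L. Hurwicz (1959), On the Stability of the Competitive Equilibrium, II, *Econometrica*, 27, pp. 82-109.
- Bifulco, P., J. Glück, O. Krebs and B. Kukharskyy (2022), *Single and Attractive: Uniqueness and Stability of Economic Equilibria under Monotonicity Assumptions*, arXiv:2209.02635.
- Chen, X., D. Paparas and M. Yannakakis (2017), The Complexity of Non-Monotone Markets, *Journal of the ACM*, 64, article 20.
- Codenotti, B., B. McCune, S. Penumatcha and K. Varadarajan (2005), Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation, *Proceedings of FSTTCS 2005*, pp. 505-516.
- Collier, B., N. Tholozan and J. Toulisse (2019), The Geometry of Maximal Representations of Surface Groups into $SO_0(2,n)$, *Duke Mathematical Journal*, 168, pp. 2873-2949.
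- Dirven, C.A.J.M. and A.J.J. Talman (1987), *A Simplicial Algorithm for Finding Equilibria in Economies with Linear Production*, Research Memorandum 271, Tilburg University.
- Gonzalez, T.F. (1985), Clustering to Minimize the Maximum Intercluster Distance, *Theoretical Computer Science*, 38, pp. 293-306.
- Grötschel, M., L. Lovász and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
- Hofkes, M.W. (1988), *A Simplicial Algorithm to Solve the Nonlinear Complementarity Problem on $S^n\times R^m_+$*, Research Memorandum 1988-49, Vrije Universiteit, Amsterdam.
- Jain, K. and K. Varadarajan (2006), Equilibria for Economies with Production: Constant-Returns Technologies and Production Planning Constraints, *Proceedings of SODA 2006*, pp. 688-697.
- Kamiya, K. (1988), Existence and Uniqueness of Equilibria with Increasing Returns, *Journal of Mathematical Economics*, 17, pp. 149-178.
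- Kehoe, T.J. (1985), Multiplicity of Equilibria and Comparative Statics, *Quarterly Journal of Economics*, 100, pp. 119-147.
- Kucheryavyy, K., G. Lyn and A. Rodríguez-Clare (2023), Grounded by Gravity: A Well-Behaved Trade Model with Industry-Level Economies of Scale, *American Economic Journal: Macroeconomics*, 15(2), pp. 372-412.
- Mas-Colell, A. (1991), On the Uniqueness of Equilibrium Once Again, in W.A. Barnett et al. (eds.), *Equilibrium Theory and Applications*, Cambridge University Press, pp. 275-296.
- Toda, A.A. and K.J. Walsh (2024), *Recent Advances on Uniqueness of Competitive Equilibrium*, arXiv:2402.00998.
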